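\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\gb}{\bar{\mathbf{g}}}

\title{A Short Proof of a Corrected Error Bound\\ for Parallel Simultaneous Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a noisy function of $p$ variables can be estimated by running $M$ perturbed simulations in parallel and solving a least-squares problem. The main theorem of Alaeddini and Klein asserts that their estimator of this kind has expected error at most $\epsilon$ once $M\ge\max\{p,pt\}$. Here $t=\sigma^2/(c^2\epsilon^2)$, $\sigma$ is the noise level, and $c$ is the perturbation size. We show that the statement is false as printed, even if the threshold is multiplied by any constant. It does hold, with the same threshold, for the mean of $M$ independent estimates when $p\ge3$, and this mean is what the variance calculation in the original proof describes. We prove this from one matrix identity and Jensen's inequality. For the unmodified estimator and $p\ne2$, we prove that $p+3pt+p^2\min\{1,t\}$ rounds suffice, and that this number is optimal within a factor of $12$.
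\end{abstract}

\section{Introduction}\label{sec:intro}

When an objective function is available only through a stochastic simulation, its gradient must be inferred from noisy values. A user with many processors then needs to know how many simulations to launch for a given accuracy.

The classical estimators are the finite differences of Kiefer and Wolfowitz \cite{KW} and the simultaneous perturbations of Spall \cite{Spall}; several estimators are compared in \cite{Berahas}. Choosing the perturbations for a least-squares estimate is a version of Hotelling's weighing problem \cite{Hotelling}. Designed perturbations have been used for gradient estimation in \cite{Bhatnagar,Brekelmans}, and recently in \cite{Farzin}. Mourtada \cite{Mourtada} bounds the expected error of least squares for random designs that give no mass to hyperplanes, a condition that excludes sign vectors.

Alaeddini and Klein \cite{AK} introduced the Parallel Simultaneous Perturbation (PSP) estimate $\gh$ of a gradient $\g\in\mathbb{R}^p$. Their main result \cite[Theorem 3.4]{AK} states that
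\begin{equation}\label{eq:claim}
M\ge\max\Big\{p,\ \frac{\sigma^2p}{c^2\epsilon^2}\Big\}
\end{equation}
rounds guarantee $\E\|\gh-\g\|\le\epsilon$. Their argument uses an induction on rank, a trace bound obtained by eigendecomposition, an unbiasedness lemma, and Chebyshev's inequality. The bound is restated without proof in \cite{AKwsc}, and we know of no other proof or earlier correction.

Two steps of that argument are not valid. The Chebyshev step divides the variance of $\gh$ by $M$, which is correct for the mean of $M$ independent copies of $\gh$ but not for $\gh$ itself. The last step then passes from a bound on the median to the same bound on the mean. In fact, \emph{the printed statement is false, so we cannot prove it as it stands}. We prove the following instead.
\begin{itemize}
\item For the mean of $M$ copies, condition \eqref{eq:claim} gives the stated conclusion with no change of constants (Theorem~\ref{thm:mean}). The only exceptions are $p=2$, where the estimator may be undefined, and $p=M=1$, where the conclusion is false. This is the simplified proof. Identity \eqref{eq:block} replaces the rank induction and the trace computation, and Jensen's inequality replaces the tail estimate.
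\item For a single run of the algorithm, we find the required number of rounds within an absolute constant, for all $p\ne2$ and all $\sigma,c,\epsilon$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). The upper bound needs one more short lemma.
\end{itemize}
No result of \cite{AK} is used in the proofs. Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:psp} proves the bounds, Section~\ref{sec:example} works out a counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix $\theta\in\mathbb{R}^p$, positive numbers $\sigma,c,\epsilon$, and an integer $M\ge p$. An evaluation $f(x)$ returns a mean value $\mu(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and $\g=\nabla\mu(\theta)$.

The PSP algorithm \cite[Algorithm 1]{AK} generates its perturbations $\Delta_1,\dots,\Delta_M$ in blocks of length $p$. For each block it draws an independent uniform \emph{base vector} $s\in\{\pm1\}^p$ and uses the vectors
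\[
s-2s_je_j,\qquad j=1,\dots,p .
\]
The last block may be incomplete. Round $i$ measures $\delta f_i=f(\theta+c\Delta_i)-f(\theta)$, and the output is
\begin{equation}\label{eq:ls}
\gh=\frac1c\,G^{-1}\Delta\,\delta f,\qquad
\Delta=[\Delta_1\ \cdots\ \Delta_M],\qquad G=\Delta\Delta^T .
\end{equation}
We work in the model used in the proofs of \cite[Lemma 3.3 and Theorem 3.4]{AK}:
\begin{equation}\label{eq:model}
\delta f=c\,\Delta^T\g+\eta,\qquad \eta\sim\mathcal N(0,2\sigma^2I_M)\ \text{ independent of }\Delta .
\end{equation}
Thus the Taylor remainder is neglected, and $f(\theta)$ is measured anew in each round, as in the pseudocode. The model is exact for affine $\mu$. Remarks~\ref{rem:bias} and~\ref{rem:shared} return to these two conventions.

Suppose that $G$ is invertible. Substituting \eqref{eq:model} into \eqref{eq:ls} gives $\gh-\g=c^{-1}G^{-1}\Delta\eta$, and hence the usual least-squares formulas
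\begin{equation}\label{eq:mse}
(\gh-\g)\mid\Delta\ \sim\ \mathcal N\Big(0,\frac{2\sigma^2}{c^2}G^{-1}\Big),
\qquad
\E\|\gh-\g\|^2=\frac{2\sigma^2}{c^2}\,\E\Tr G^{-1}.
\end{equation}
We write $k=\lfloor M/p\rfloor$ for the number of complete blocks, and $S$ for the $p\times k$ matrix whose columns are their base vectors.

\section{Error of Parallel Simultaneous Perturbation}\label{sec:psp}

\subsection{Gradient Estimation with Averaging}

\begin{lemma}\label{lem:trace}
If $p\ne2$, then $G\succeq kI$. If $p\ge3$, then $\Tr G^{-1}\le p/(2k)$.
\end{lemma}

\begin{proof}
Since $\sum_js_je_j=s$ and $s_j^2=1$, a complete block contributes
\begin{equation}\label{eq:block}
\sum_{j=1}^p(s-2s_je_j)(s-2s_je_j)^T=4I+(p-4)ss^T
\end{equation}
to $G$. Discarding the incomplete block, we get
\begin{equation}\label{eq:gram}
G\succeq4kI+(p-4)SS^T .
\end{equation}
For $p\ge4$ this gives $G\succeq4kI$, and both claims follow. For $p=3$, the eigenvalues $\lambda_i$ of $SS^T$ are nonnegative with sum $3k$. Hence $G\succeq kI$ and
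\[
\Tr G^{-1}\le\sum_{i=1}^3\frac1{4k-\lambda_i}
\le\sum_{i=1}^3\Big(\frac1{4k}+\frac{\lambda_i}{4k^2}\Big)=\frac3{2k}.
\]
For $p=1$ we have $G=M=k$.
\end{proof}

\begin{theorem}\label{thm:mean}
Let $p\ge3$, or let $p=1$ and $M\ge2$. Let $\gb$ be the mean of $M$ independent PSP estimates, each computed with $M$ rounds. If \eqref{eq:claim} holds, then $\E\|\gb-\g\|\le\epsilon$.
\end{theorem}

\begin{proof}
We have $\Tr G^{-1}\le p/2$, by Lemma~\ref{lem:trace} if $p\ge3$ and because $G=M$ if $p=1$. The $M$ errors are independent and centered, so Jensen's inequality and \eqref{eq:mse} give
\[
\big(\E\|\gb-\g\|\big)^2\le\E\|\gb-\g\|^2
=\frac{2\sigma^2}{c^2M}\,\E\Tr G^{-1}
\le\frac{\sigma^2p}{c^2M}\le\epsilon^2 .\qedhere
\]
\end{proof}

\begin{remark}
The case $p=2$ is also excluded from \cite[Lemmas 3.1 and 3.2]{AK}, and it must be. The two vectors of a block are then negatives of each other. With positive probability all blocks have the same base vector, in which case $G$ is singular and \eqref{eq:ls} is undefined.
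\end{remark}

\subsection{Gradient Estimation from a Single Run}

The mean $\gb$ costs $M^2$ rounds in total, so we now turn to $\gh$ itself. Lemma~\ref{lem:trace} makes no use of the term $SS^T$ in \eqref{eq:gram} when $p\ge4$, but that term helps once there are more than $p$ blocks. To exploit it, we bound a diagonal entry of $G^{-1}$ through the distance from one row of $S$ to the span of the others. This idea comes from the negative second moment identity of Tao and Vu \cite{TV}.

\begin{lemma}\label{lem:large}
If $p\ge4$ and $M>p^2$, then $\displaystyle\E\Tr G^{-1}\le\frac{3p}{2(M-p^2)}$.
\end{lemma}

\begin{proof}
The rows $x_1,\dots,x_p$ of $S$ are independent uniform vectors in $\{\pm1\}^k$. Fix $j$ and condition on the rows $x_l$ with $l\ne j$. Let $P$ be the orthogonal projection onto the orthogonal complement of their span. Its rank $r$ is at least $k-p+1$. Put
\[
D=4k+(p-4)\,x_j^TPx_j,\qquad u=G^{-1}e_j .
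\]
Since $PS^Tu=u_jPx_j$, inequality \eqref{eq:gram} gives
\[
u_j=u^TGu\ge4ku_j^2+(p-4)\|PS^Tu\|^2=Du_j^2 .
\]
Therefore $(G^{-1})_{jj}=u_j\le1/D$.

The quadratic form $x_j^TPx_j$ has mean $\Tr P=r$ and variance $2\sum_{a\ne b}P_{ab}^2\le2\Tr P^2=2r$. So $D$ has mean $m=4k+(p-4)r$, and $\Var D\le2(p-4)^2r\le2pm$. Using $D\ge4k$ and $k\ge p$, we obtain
\[
\E\,\frac mD=1+\E\,\frac{(D-m)^2}{mD}\le1+\frac{2pm}{4km}\le\frac32 .
\]
Finally, $pk>M-p$ gives $m\ge pk-(p-4)(p-1)\ge M-p^2$. Hence $\E(G^{-1})_{jj}\le3/(2(M-p^2))$. Remove the conditioning and sum over $j$.
\end{proof}

The corrected threshold is
\[
M_0=p+3pt+p^2\min\{1,t\},\qquad\text{where } t=\frac{\sigma^2}{c^2\epsilon^2}.
\]

\begin{theorem}\label{thm:main}
If $p\ne2$ and $M\ge M_0$, then the PSP estimate satisfies $\E\|\gh-\g\|\le\epsilon$.
\end{theorem}

\begin{proof}
By Jensen's inequality and \eqref{eq:mse}, it suffices to show that $\E\Tr G^{-1}\le1/(2t)$. If $p=1$, then $G=M\ge3t$. If $p\ge4$ and $t>1$, then $M-p^2\ge3pt$, and Lemma~\ref{lem:large} applies. In the remaining cases $p\ge3$ and $M\ge p+p^2t$. Then $k\ge pt$, and Lemma~\ref{lem:trace} applies.
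\end{proof}

\begin{remark}\label{rem:bias}
The Taylor remainder is easily restored. If $\nabla\mu$ is $\beta$-Lipschitz, the right side of \eqref{eq:model} acquires a vector $\rho$ with $|\rho_i|\le\beta c^2p/2$. Since $G\succeq kI$ and $M\le2pk$,
\[
\|c^{-1}G^{-1}\Delta\rho\|\le\frac{\|\rho\|}{c\sqrt k}\le\frac{\beta c\,p^{3/2}}{\sqrt2}.
\]
Theorems~\ref{thm:mean} and~\ref{thm:main} then hold with this quantity added to the error bound.
\end{remark}

\subsection{Minimum Number of Rounds}

We next show that Theorem~\ref{thm:main} can be improved by at most a constant factor. The first bound below rests on Hotelling's inequality $(G^{-1})_{jj}\ge1/M$ \cite{Hotelling}, whose proof is included. Let $K=\lceil M/p\rceil$ be the total number of blocks.

\begin{lemma}\label{lem:lower}
If $p\ne2$ and $M\ge p$, then
\[
\big(\E\|\gh-\g\|\big)^2\ge\frac{\sigma^2}{\pi c^2}\,\max\Big\{\frac{4p}{M},\ \frac{p-K}{K}\Big\}.
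\]
\end{lemma}

\begin{proof}
Condition on the base vectors, and suppose that $v_1,\dots,v_d$ are orthonormal with $v_l^TGv_l\le a$. By Cauchy--Schwarz, $v_l^TG^{-1}v_l\ge1/a$. A centered Gaussian variable $Z$ has $\E|Z|=\sqrt{2\Var Z/\pi}$, so \eqref{eq:mse} yields
\[
\E\|\gh-\g\|\ge\frac1{\sqrt d}\sum_{l=1}^d\E\,|v_l^T(\gh-\g)|\ge\frac{2\sigma}{c}\sqrt{\frac d{\pi a}} .
\]
For the first bound, take the standard basis, with $d=p$ and $a=M$. The second bound is trivial unless $K<p$. In that case take $d=p-K$ orthonormal vectors orthogonal to all the base vectors. By \eqref{eq:block}, each block, complete or not, contributes at most $4$ to $v_l^TGv_l$, so we may take $a=4K$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\ne2$ and $M\ge p$.
\begin{enumerate}
\item[(a)] For $\epsilon=(\sigma/c)\sqrt{p/M}$, condition \eqref{eq:claim} holds, but $\E\|\gh-\g\|\ge2\epsilon/\sqrt\pi>\epsilon$.
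\item[(b)] For every $\epsilon>0$, if $\E\|\gh-\g\|\le\epsilon$, then $M\ge M_0/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the first bound of Lemma~\ref{lem:lower}. In part (b), the two bounds give $4pt\le\pi M$ and $pt\le(\pi+t)K$. The latter implies $p\min\{1,t\}\le(\pi+1)K$. Since $pK\le2M$,
\[
M_0\le\Big(1+\frac{3\pi}4+2(\pi+1)\Big)M<12M .\qedhere
\]
\end{proof}

At $t=1$, condition \eqref{eq:claim} asks for $p$ rounds, while part (b) requires more than $p^2/12$. Thus no constant multiple of \eqref{eq:claim} is sufficient. Part (a) also shows that the case $p=M=1$ must be excluded from Theorem~\ref{thm:mean}.

\begin{remark}\label{rem:shared}
It is suggested in \cite{AK} that one measurement of $f(\theta)$ may be shared by all rounds. Our upper bounds are not claimed for that variant, and it does not rescue the printed statement. The covariance of $\eta$ becomes $\sigma^2(I+\mathbf 1\mathbf 1^T)\succeq\sigma^2I$, so the proof of Lemma~\ref{lem:lower} goes through with the right side halved. For $M=p$ and $t=1$, the expected error is then at least $\epsilon\sqrt{(p-1)/(2\pi)}$, which exceeds $\epsilon$ for $p\ge8$.
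\end{remark}

\begin{remark}
A different algorithm attains the threshold \eqref{eq:claim} in every dimension, with the same $2M$ evaluations. In the spirit of \cite{Hotelling,Brekelmans,Farzin}, use an orthogonal design and central differences. Let $\Delta$ consist of $p$ rows of the scaled discrete Hartley matrix, so that
\[
\Delta_{ji}=\cos\Big(\frac{2\pi ij}M-\frac\pi4\Big),\qquad
\delta f_i=\frac{f(\theta+c\Delta_i)-f(\theta-c\Delta_i)}2 .
\]
For $1\le j,l\le p\le M$,
\[
G_{jl}=\frac12\sum_{i=1}^M\Big(\cos\frac{2\pi i(j-l)}M+\sin\frac{2\pi i(j+l)}M\Big),
\]
so $G=(M/2)I$. If $\mu$ is affine or quadratic, \eqref{eq:model} holds with $\sigma^2/2$ in place of $2\sigma^2$. The estimate \eqref{eq:ls} then has $\E\|\gh-\g\|^2=\sigma^2p/(c^2M)$, which is at most $\epsilon^2$ under \eqref{eq:claim}.
\end{remark}

\section{Toy Example: An Affine Function}\label{sec:example}

Let $\mu$ be any affine function on $\mathbb{R}^{100}$, and take $\sigma=c=\epsilon=1$. Condition \eqref{eq:claim} allows $M=100$, which is a single block. By \eqref{eq:block}, $G=4I+96ss^T$. In the $99$ directions orthogonal to $s$, the error therefore has independent $\mathcal N(0,1/2)$ coordinates, and
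\[
\E\|\gh-\g\|\ge\sqrt{99/\pi}>5.6 .
\]
The printed theorem promises an error of at most $1$. By Lemma~\ref{lem:lower}, that accuracy needs $K\ge100/(\pi+1)>24$ blocks, hence more than $2400$ rounds. By Theorem~\ref{thm:main}, $10\,400$ rounds are enough.

\section{Conclusions}\label{sec:conclusion}

The accuracy of the PSP estimate is governed by the block identity \eqref{eq:block}. For the averaged estimate, it gives the threshold of Alaeddini and Klein in a few lines. For a single run, it shows that this threshold is too small, because a block carries only a bounded amount of information in each direction orthogonal to its base vector. Up to absolute constants, the missing term is $p^2\min\{1,\sigma^2/(c^2\epsilon^2)\}$.

\end{document}
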